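\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mc}{mc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A cavity dichotomy for approximate counting in hereditary edge models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cavity method deletes vertices from a graph and treats the edges left dangling as independent. We show that a weak form of this hypothesis decides the complexity of approximate counting, with no assumption on the girth. Fix a finite set of local constraints on edge variables over a finite alphabet. Assume that they are hereditary, as the matching constraint and all strictly positive constraints are. Allow edge activities, and arbitrary positive weights at vertices of degree one and two. Suppose that in every cavity the variance of a sum of functions of single dangling edges is at most twice what independence would give. Then, for bounded weights, the Glauber dynamics mixes in polynomial time on every graph and the partition function has an FPRAS. If one cavity violates the inequality, then for some fixed bound on the weights it is NP-hard to approximate the partition function within an exponential factor, and mixing can take exponential time. For Boolean constraints that are not all attractive, the same alternative holds without the extra vertices of degree two, with bounded cavity susceptibility as the criterion.
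\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Motivation}

Zdeborov\'a and M\'ezard \cite{ZM} counted matchings in sparse graphs by the cavity method. Their calculation rests on one hypothesis: when a vertex is removed, the edges that were attached to it become independent. Bayati and Nair \cite{BN} proved that the resulting equations converge on every graph, and that the free energy shifts recover the partition function under a condition on the girth. They ended with two hopes. One was to weaken the girth condition. The other was to reach problems other than matchings. Salez \cite{Salez} later treated a class of negatively correlated constraints on locally tree-like graphs.

On a graph with many short cycles the independence hypothesis is false. Yet matchings can be counted approximately on such graphs too \cite{JS,BGKNT}. It is natural to ask what survives of the hypothesis there, and whether it explains why some counting problems are tractable and others are not.

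This paper answers both questions for a large class of models. What survives for matchings is an inequality: however many vertices are removed, the dangling edges fluctuate at most twice as much as independent ones would. We prove that every model in the class that obeys this inequality can be counted approximately, and that approximate counting is NP-hard for every other model in the class.

\subsection{The counting problem}

Models with variables on the edges and constraints at the vertices are known as edge models or Holant problems. Approximation algorithms are known for several families of them. These include windable constraints under a further condition \cite{McQwind}, log-concave symmetric constraints \cite{CG}, and constraints whose polynomials have suitable zero-free regions \cite{GLLZ,CLV}.

Classifications are usually sought in the \emph{conservative} setting, where weights on single variables are freely available. For constraint satisfaction problems, in which a variable may occur any number of times, they were obtained in \cite{BDGJM,CDG}. For Boolean edge models, McQuillan \cite{McQdeg} gave a partial classification. Backens and Goldberg \cite{BG} gave a complete one when the free weights may be arbitrary complex numbers, so that cancellations occur. With nonnegative weights and bounded degree, the model for a sharp result is the threshold of Weitz, Sly and Sun for independent sets and antiferromagnetic two-spin systems \cite{Weitz,Sly,SlySun}. We know of no earlier dichotomy of this kind for nonnegative edge models of arbitrary arity and alphabet.

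\subsubsection{Problem setup and notation}

Let $Q=\{0,1,\dots,q-1\}$. A \emph{signature} of arity $d\ge1$ is a function $f:Q^d\to[0,\infty)$. It is \emph{hereditary} if $f(0,\dots,0)>0$ and its support is closed under replacing a coordinate by $0$. The constraints that define matchings and $b$-matchings are hereditary, and so is every strictly positive signature.

A \emph{network} is a graph $G=(V,E)$ with $n$ vertices, possibly with parallel edges but without loops, together with the following data. Each vertex $a$ has a signature $f_a$, whose arguments are the edges in the set $E(a)$ of edges at $a$. Each edge $i$ has an \emph{activity} $\lambda_i:Q\to(0,\infty)$. For $\sigma\in Q^E$ let $\sigma_a$ be its restriction to $E(a)$, and put
\[
w(\sigma)=\prod_{i\in E}\lambda_i(\sigma_i)\prod_{a\in V}f_a(\sigma_a),\qquad
Z_G=\sum_\sigma w(\sigma),\qquad P_G(\sigma)=\frac{w(\sigma)}{Z_G}.
\]
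The \emph{Glauber dynamics} repeatedly picks a uniformly random edge and resamples it from $P_G$ given the other edges.

Let $\cF$ be a finite set of hereditary signatures with rational values. In an \emph{$\cF$-network}, each vertex either has a signature from $\cF$, or has degree one and an arbitrary positive signature. In an \emph{$\cF$-network with links} we also allow vertices of degree two with an arbitrary positive signature, and we call them \emph{links}. Such a network is \emph{$\Lambda$-bounded} if its activities and its signatures outside $\cF$ take values in $[1/\Lambda,\Lambda]$. In computational statements these values are rational.

Each of these two classes of networks is called
\begin{itemize}
\item \emph{tractable} if, for every $\Lambda$, the Glauber dynamics on its $\Lambda$-bounded networks has mixing time polynomial in $n$, and $Z_G$ has a fully polynomial randomized approximation scheme (FPRAS) on them;
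\item \emph{hard} if there are $\Lambda$ and $c>0$ such that it is NP-hard to approximate $Z_G$ within a factor $e^{cn}$ on its $\Lambda$-bounded networks, and the mixing time is at least $e^{cn}$ on some arbitrarily large $\Lambda$-bounded networks.
\end{itemize}
The statements about mixing make these properties mutually exclusive, with no complexity assumption.

\subsection{The cavity inequality and the main results}

A \emph{gadget} $\Gamma$ is a network that may also have a set $D$ of \emph{dangling} edges. These have only one endpoint, and carry activities like the other edges. The \emph{signature of $\Gamma$} is the function on $Q^D$ obtained by summing $w$ over the remaining edges. Normalizing it gives the law of $(\sigma_i)_{i\in D}$. Gadgets are joined by merging two dangling edges into one edge and multiplying their activities. The gadgets of a class use the vertices permitted in that class, with no bound $\Lambda$.

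The basic example is the \emph{cavity} $G_S$ of a set $S\subseteq V$. It is obtained by deleting $S$ and the edges inside $S$, and letting the edges between $S$ and $V\setminus S$ dangle. Every gadget is a cavity of some network in its class.

We say that $\Gamma$ satisfies the \emph{cavity inequality} if
\begin{equation}\label{eq:cav}
\Var\Big(\sum_{i\in D}g_i(\sigma_i)\Big)\le 2\sum_{i\in D}\Var g_i(\sigma_i)
\qquad\text{for all functions } g_i:Q\to\R .
\end{equation}
With $1$ in place of $2$, this would say that the dangling edges are pairwise independent. Write $\xi_i=\one_{\{\sigma_i=0\}}$. The \emph{cavity susceptibility} $\chi(\Gamma)$ is the largest eigenvalue of the covariance matrix of $(\xi_i)_{i\in D}$, or $0$ if $D$ is empty. Inequality \eqref{eq:cav} implies $\chi(\Gamma)\le1/2$.

\begin{theorem}\label{th:main}
Let $\cF$ be a finite set of rational hereditary signatures over any finite alphabet, and consider the class of $\cF$-networks with links.
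\begin{itemize}
\item[(i)] If every gadget satisfies the cavity inequality, the class is tractable.
\item[(ii)] If some gadget violates it, the class is hard, and the cavity susceptibility of its gadgets is unbounded.
\end{itemize}
\end{theorem}

So there is no intermediate case. Suppose that $\mathrm P\ne\mathrm{NP}$ and that, for every $\Lambda$, some deterministic polynomial-time algorithm approximates $Z_G$ within a factor $e^{o(n)}$ on such a class. Then the Glauber dynamics already gives an FPRAS.

For counting subgraphs the links can usually be dropped. Call a signature over $\{0,1\}$ \emph{attractive} if every $2\times2$ matrix obtained by fixing all but two of its arguments has nonnegative determinant. The matching constraint of arity at least two is not attractive.

\begin{theorem}\label{th:bool}
Let $\cF$ be a finite set of rational hereditary signatures over $\{0,1\}$, not all attractive. The class of $\cF$-networks without links is tractable if the cavity susceptibility of its gadgets is bounded, and hard otherwise.
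\end{theorem}

An exception for attractive signatures is to be expected. They express the ferromagnetic Ising model with local fields, whose complexity is tied to the presumably intermediate problem \#BIS \cite{GJ}.

The algorithmic half of both theorems comes from a statement about a single network.

\begin{theorem}\label{th:gap}
Let $G$ be a network with hereditary signatures and maximum degree at most $\Delta$. Its activities may vanish at symbols other than $0$. Assume that all nonzero values of its signatures and activities lie in $[1/\Lambda,\Lambda]$. Assume also that $\chi(G_S)\le\chi$ for every $S\subseteq V$ and every choice of positive activities on the dangling edges of $G_S$. Then there is $A=A(q,\Delta,\Lambda,\chi)$ such that, under $P_G$,
\begin{equation}\label{eq:gap}
\Var F\le (n+1)^A\sum_{i\in E}\Ex\Var\big(F\mid\sigma_{E\setminus i}\big)
\qquad\text{for every }F:Q^E\to\R .
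\end{equation}
\end{theorem}

The method of spectral independence \cite{ALO,CE} deduces rapid mixing from a bound on the covariance matrix of \emph{all} the variables. Theorem \ref{th:gap} assumes nothing about the covariances of the interior edges of a cavity. This is what makes a converse possible, because dangling edges are the ones that a reduction can connect to other gadgets.

\begin{remark}
The proof is arranged as follows. Section \ref{sec:match} checks \eqref{eq:cav} for matchings. Section \ref{sec:conv} proves Theorem \ref{th:gap} by removing the vertices one at a time in random order. Section \ref{sec:hard} amplifies any violation of \eqref{eq:cav} into a gadget with two coexisting phases, and then completes the proofs of Theorems \ref{th:main} and \ref{th:bool}.
\end{remark}

\section{The validity of the cavity inequality for matchings}\label{sec:match}

For matchings, the constant $2$ counts the ends of a path. The argument is the classical exchange along alternating paths; see \cite{McQwind} for a general form of it, and \cite{AASV} for related bounds on monomer correlations.

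\begin{lemma}
Let $Q=\{0,1\}$ and let $\cF$ consist of matching constraints $\one_{\{\sum_i\sigma_i\le1\}}$. Then every gadget with links satisfies \eqref{eq:cav}.
\end{lemma}

\begin{proof}
Consider weighted matchings in which an uncovered vertex $a$ has weight $m_a\ge0$. Up to a constant, a positive signature of arity one is a vertex of this kind.

Links can be expressed as well. Up to activities, a positive $2\times2$ matrix $J$ is determined by its cross ratio $J_{00}J_{11}/(J_{01}J_{10})$. Two vertices with $m_a=1$, joined by an edge of weight $x\ge0$, give the cross ratio $1+x$. A vertex of degree two with $m_a=0$ exchanges $0$ and $1$, and so inverts the cross ratio. It therefore suffices to treat weighted matchings.

Let $\sigma,\sigma'$ be independent samples. Each component $C$ of their symmetric difference is a path or a cycle, so it contains at most two dangling edges. Put $X_C=\sum_{i\in C\cap D}(g_i(\sigma_i)-g_i(\sigma_i'))$. Exchanging $\sigma$ and $\sigma'$ on $C$ preserves $w(\sigma)w(\sigma')$ and changes the sign of $X_C$ alone. Hence
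\[
2\Var\Big(\sum_i g_i\Big)=\Ex\Big(\sum_CX_C\Big)^2=\Ex\sum_CX_C^2
\le2\sum_i\Ex\big(g_i(\sigma_i)-g_i(\sigma'_i)\big)^2=4\sum_i\Var g_i.\qedhere
\]
\end{proof}

\begin{remark}
The same constant reproduces a familiar threshold. For $0<t<1$ let $f(\sigma)=\sum_{s=\pm1}\prod_{i=1}^d(1+ts\sigma_i)$ on $\{\pm1\}^d$. This signature gives the Ising model on $d$-regular graphs with $\tanh\beta=t^2$. At a single vertex, any two dangling edges have correlation $t^2$. So \eqref{eq:cav} fails as soon as $(d-1)\tanh\beta>1$, which is the condition for non-uniqueness on the $d$-regular tree.
\end{remark}

\section{Convergence of the Glauber dynamics}\label{sec:conv}

Let $G$ be as in Theorem \ref{th:gap}. We may assume $\chi\ge1/4$. The first lemma lets us view the removal of a vertex as conditioning on a hidden variable.

Set $\varepsilon=1/(2q^\Delta\Lambda^2)$. Define functions on $Q$ by $\varphi_0=\one_{\{0\}}$ and $\varphi_s=\one_{\{s\}}+\varepsilon\one_{\{0\}}$ for $s\neq0$. For $y,\tau\in Q^d$ put $\varphi_y(\tau)=\prod_i\varphi_{y_i}(\tau_i)$. Each $\varphi_y$ is a hereditary signature.

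\begin{lemma}\label{le:mix}
Each $f_a$ can be written as $\sum_y c_{a,y}\varphi_y$, where $y$ runs over the support of $f_a$ and all $c_{a,y}$ are positive.
\end{lemma}

\begin{proof}
Write $\tau<y$ if $\tau\ne y$ and $\tau$ is obtained from $y$ by setting some coordinates to $0$. Then $\varphi_y(y)=1$, $\varphi_y(\tau)\le\varepsilon$ for $\tau<y$, and $\varphi_y$ vanishes elsewhere. By heredity, both sides of the claimed identity vanish off the support of $f_a$. On the support, define by downward induction
\[
c_{a,\tau}=f_a(\tau)-\sum_{y>\tau}c_{a,y}\varphi_y(\tau).
\]
If $0<c_{a,y}\le\Lambda$ for all $y>\tau$ in the support, the sum lies between $0$ and $q^\Delta\Lambda\varepsilon=1/(2\Lambda)$. So $0<c_{a,\tau}\le\Lambda$ as well.
\end{proof}

Give $\sigma$ and $y=(y_a)_{a\in V}$ the joint law proportional to
\[
\prod_i\lambda_i(\sigma_i)\prod_ac_{a,y_a}\varphi_{y_a}(\sigma_a).
\]
Then $\sigma$ has law $P_G$. Given $\sigma$, the $y_a$ are independent, and the law of $y_a$ depends only on $\sigma_a$.

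Fix $S\subseteq V$ and condition on $y_S=(y_a)_{a\in S}$. The law of $\sigma$ is then that of the network in which $f_a$ is replaced by $\varphi_{y_a}$ for $a\in S$. Each $\varphi_{y_a}$ is a product over edges. So this law is that of the cavity $G_S$ with new activities on its dangling edges, together with independent edges inside $S$. The new activities are positive at $0$, so the law is a limit of laws covered by the hypothesis. Let $E(S)$ be the set of edges that meet $S$. We record two consequences.
\begin{itemize}
\item[(a)] Given $y_S$, the vector $\xi=(\xi_i)_{i\in E(S)}$ has covariance matrix at most $\chi I$. This remains true after its law is tilted by $e^{\la\theta,\xi\ra}$, for any $\theta$.
\item[(b)] Let $I_a=\prod_{i\in E(a)}\xi_i$. Then $\Prob(I_a=1\mid y_S)\ge p$ for a constant $p=p(q,\Delta,\Lambda)>0$.
\end{itemize}
To see (b), consider the map that sets all edges at $a$ to $0$. It is at most $q^\Delta$-to-one, and it changes at most $2\Delta+1$ factors of the conditional weight. Each factor is hereditary, with nonzero values in $[\varepsilon^{\Delta},\varepsilon^{-\Delta}]$.

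Property (a) concerns linear functions of $\xi$, and we need it for the products $I_a$. We pass from one to the other by Gaussian smoothing, an idea that goes back in this context to \cite{BB}.

\begin{lemma}\label{le:block}
Let $B=4\Delta(1+2\chi)^\Delta$. For every function $F$ of $\sigma$,
\[
\sum_{a\in S}\Cov(F,I_a\mid y_S)^2\le B\Var(F\mid y_S).
\]
\end{lemma}

\begin{proof}
Everything in this proof is conditional on $y_S$. Let $Y=\xi+\sqrt{2\chi}\,W$, where $W$ is an independent standard Gaussian vector. Since $\xi_i^2=\xi_i$, the density of $Y$ at $x$ is proportional to
\[
e^{-|x|^2/(4\chi)}\;\Ex\exp\Big(\frac1{2\chi}\sum_i\big(x_i-\tfrac12\big)\xi_i\Big).
\]
The Hessian of minus its logarithm is $I/(2\chi)-\Sigma_x/(4\chi^2)$, where $\Sigma_x$ is the covariance matrix of a tilt of $\xi$. By (a), this Hessian is at least $I/(4\chi)$. The Brascamp--Lieb inequality \cite{BL} therefore gives $\Var h(Y)\le4\chi\,\Ex|\nabla h(Y)|^2$ for every polynomial $h$.

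Take $h(x)=\sum_{a\in S}\gamma_a\prod_{i\in E(a)}x_i$. It is multilinear, so $\Ex[h(Y)\mid\xi]=h(\xi)=\sum_a\gamma_aI_a$. Each edge lies in at most two of the sets $E(a)$, and $\Ex[Y_i^2\mid\xi]\le1+2\chi$. Hence
\[
\Var\Big(\sum_a\gamma_aI_a\Big)\le\Var h(Y)\le 4\chi\cdot2\Delta(1+2\chi)^{\Delta-1}\sum_a\gamma_a^2\le B\sum_a\gamma_a^2 .
\]
Now choose $\gamma_a=\Cov(F,I_a)$. Then
\[
\sum_a\gamma_a^2=\Cov\Big(F,\sum_a\gamma_aI_a\Big)\le\Big(B\Var F\sum_a\gamma_a^2\Big)^{1/2},
\]
which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
Put $F_S=\Ex[F\mid y_S]$ and $v(S)=\Ex\Var(F\mid y_S)$. For $a\in S$, the law of total variance gives
\[
v(S\setminus a)-v(S)=\Ex\Var(F_S\mid y_{S\setminus a}).
\]
Given $\sigma_a$, the variable $y_a$ is independent of everything else. So $\Ex[F\mid y_S,I_a=1]$ is a function of $y_{S\setminus a}$ alone. A variance is at most the mean square deviation from any constant, and therefore
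\[
v(S\setminus a)-v(S)\le\Ex\big(\Ex[F\mid y_S,I_a=1]-F_S\big)^2
=\Ex\left[\frac{\Cov(F,I_a\mid y_S)^2}{\Prob(I_a=1\mid y_S)^2}\right].
\]
Sum over $a\in S$, and use (b) and Lemma \ref{le:block}. With $A=B/p^2\ge1$ we get
\begin{equation}\label{eq:shift}
\sum_{a\in S}\big(v(S\setminus a)-v(S)\big)\le A\,v(S).
\end{equation}

Let $v_k$ be the average of $v(S)$ over the sets of size $k$. Averaging \eqref{eq:shift} gives $k(v_{k-1}-v_k)\le Av_k$. Thus
\[
\Var F=v_0\le v_n\prod_{k=1}^n\Big(1+\frac Ak\Big)\le v_n\prod_{k=1}^n\Big(1+\frac1k\Big)^A=(n+1)^Av_n .
\]
Given all of $y$, the edges are independent. By the Efron--Stein inequality,
\[
v_n\le\sum_i\Ex\Var(F\mid y,\sigma_{E\setminus i})\le\sum_i\Ex\Var(F\mid\sigma_{E\setminus i}).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:easy}
A class of $\cF$-networks, with or without links, is tractable if its gadgets have bounded cavity susceptibility.
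\end{lemma}

\begin{proof}
Fix $\Lambda$, and enlarge it to cover the nonzero values of the signatures in $\cF$. By \eqref{eq:gap}, the Glauber dynamics has spectral gap at least $|E|^{-1}(n+1)^{-A}$. It is an average of orthogonal projections, so it has no negative eigenvalue. Every state has probability at least $e^{-O(n)}$. So the chain is within total variation distance $\delta$ of $P_G$ after $O(n^{A+1}(n+\log(1/\delta)))$ steps \cite{LP}.

The same holds after any set of edges is fixed to $0$. Indeed, this is a limit of changes of activity, so the bound on the susceptibility persists, and Theorem \ref{th:gap} allows such activities. Order the edges and write
\[
\frac{w(0,\dots,0)}{Z_G}=\prod_{i\in E}P_G\big(\sigma_i=0\mid\sigma_j=0\text{ for all }j<i\big).
\]
Each factor is bounded below by a constant, as in (b). It can therefore be estimated to relative error $\delta/|E|$ from polynomially many samples. This gives an FPRAS.
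\end{proof}

\section{Hardness when the cavity inequality fails}\label{sec:hard}

Fix a class of $\cF$-networks, with or without links. Let $\cL$ be an open set of positive $q\times q$ matrices with three properties:
\begin{itemize}
\item it contains the all-ones matrix;
\item it is invariant under multiplication on either side by positive diagonal matrices;
\item each of its members is the signature of a gadget of the class.
\end{itemize}

\begin{theorem}\label{th:hard}
Suppose that attaching a member of $\cL$ to each dangling edge of some gadget $\Gamma$ produces a gadget that violates \eqref{eq:cav}. Then the class is hard.
\end{theorem}

The plan is to encode a spin by the phase of a random bipartite graph and to reduce from maximum cut. This plan is due to Sly \cite{Sly}. As in the work of Galanis, \v Stefankovi\v c and Vigoda \cite{GSV}, the second moment is controlled by a multiplicative norm. Our difficulty is that the phases of a general signature need not be symmetric, nondegenerate or even isolated. The following lemma needs none of these properties.

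\begin{lemma}\label{le:gadget}
Under the hypothesis of Theorem \ref{th:hard}, there are positive probability vectors $r^+,r^-$ on $Q$, a function $z:Q\to[-1,1]$ and $b>0$ with $\sum_tr^\pm(t)z(t)=\pm b$, for which the following holds. For every $\zeta>0$ there are arbitrarily large $m$ and a gadget with $3m$ dangling edges whose signature is $\rho_++\rho_-$, where $\rho_\pm\ge0$ and
\begin{equation}\label{eq:gadget}
\sum_{t\in Q^{3m}}\rho_\pm(t)\ge e^{-\zeta m},\qquad
\sum_{t\in Q^{3m}}\frac{\rho_\pm(t)^2}{\prod_jr^\pm(t_j)}\le e^{\zeta m}.
\end{equation}
\end{lemma}

We first derive NP-hardness from this lemma. Slow mixing will come out of its proof.

\begin{proof}[Proof of Theorem \ref{th:hard}: NP-hardness]
Maximum cut is APX-hard on graphs of maximum degree three \cite{AK}. So there is $c_0>0$ such that, for such graphs $H$ on $h$ vertices, it is NP-hard to find the size $\mc(H)$ of a maximum cut within an additive error $c_0h$.

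Fix $0<\beta\le c_0b^2/8$ so small that $J(t,t')=e^{-\beta z(t)z(t')}$ belongs to $\cL$. Apply Lemma \ref{le:gadget} with $\zeta=\beta^2$, taking $m$ so large that $e^{\zeta m}\ge2$. This gadget does not depend on $H$.

Take one copy of the gadget for each vertex of $H$, and divide its dangling edges into three groups of $m$. For each edge $aa'$ of $H$, join an unused group of $a$ to an unused group of $a'$ by $m$ copies of $J$. Close any remaining dangling edges with the constant signature $1$. The resulting network $G$ has $O(h)$ vertices, and
\[
Z_G=\sum_{s\in\{\pm1\}^h}Z_s,\qquad Z_s=\sum_t\rho_s(t)e^{-\beta U(t)} .
\]
Here $t$ assigns symbols to the dangling edges of all the copies, $\rho_s=\bigotimes_a\rho_{s_a}$, and $U$ is the sum of $z(t_j)z(t_{j'})$ over the joined pairs $j,j'$.

Let $r_s$ be the product measure under which the dangling edges of copy $a$ have law $r^{s_a}$. Under $r_s$, the variable $U$ is a sum of at most $3mh/2$ independent terms in $[-1,1]$. Its mean is $U_s=mb^2\sum_{aa'\in E(H)}s_as_{a'}$. The Cauchy--Schwarz inequality, \eqref{eq:gadget} and Hoeffding's lemma give
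\[
\sum_t\rho_s(t)e^{\pm\beta U(t)}\le e^{\zeta mh/2}\big(\Ex_{r_s}e^{\pm2\beta U}\big)^{1/2}\le e^{\pm\beta U_s+2\beta^2mh}.
\]
The lower sign bounds $Z_s$ from above. The upper sign bounds it from below, because
\[
e^{-2\zeta mh}\le\Big(\sum_t\rho_s(t)\Big)^2\le Z_s\sum_t\rho_s(t)e^{\beta U(t)} .
\]
There are $2^h\le e^{\beta^2mh}$ choices of $s$. It follows that
\[
\Big|\log Z_G-\beta b^2m\big(2\mc(H)-|E(H)|\big)\Big|\le4\beta^2mh .
\]
So $\log Z_G$ determines $\mc(H)$ within $2\beta h/b^2\le c_0h/4$.

The construction uses a fixed finite list of positive real weights. Replacing them by close enough rationals changes $\log Z_G$ by an arbitrarily small multiple of $h$. The networks are then rational and $\Lambda$-bounded for a fixed $\Lambda$. For small $c>0$, an approximation of $\log Z_G$ within $cn$ determines $\mc(H)$ within $c_0h$.
\end{proof}

\subsection{Phases of a signature}

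Let $f$ be a positive signature of arity $d\geq2$. Let $\|f\|$ be the maximum of
\[
f[u]=\sum_{\sigma\in Q^d}f(\sigma)\prod_iu_i(\sigma_i)
\]
over tuples $u=(u_1,\dots,u_d)$ of nonnegative Euclidean unit vectors. Let $M(f)$ be the set of maximizers, which we call \emph{phases}. Write $\mathsf H$ for entropy. For a law $\nu$ on $Q^d$ with marginals $\nu_i$, put
\[
\Phi_f(\nu)=\mathsf H(\nu)+\Ex_\nu\log f-\frac12\sum_i\mathsf H(\nu_i).
\]
This is the share of one vertex in the Bethe free energy. We regard $f\otimes f$ as a signature of arity $d$ over $Q^2$. The identity $\|f\otimes f\|=\|f\|^2$ below is known \cite{ZCH}; we also need the case of equality.

\begin{lemma}\label{le:norm}
\begin{itemize}
\item[(i)] Every $u\in M(f)$ satisfies the cavity equations
\begin{equation}\label{eq:bp}
\|f\|\,u_i(s)=\sum_{\sigma:\sigma_i=s}f(\sigma)\prod_{j\ne i}u_j(\sigma_j).
\end{equation}
So each $u_i$ is positive, and is determined by the other components of $u$.
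\item[(ii)] The maximum of $\Phi_f$ is $\log\|f\|$. Its maximizers are the laws $\nu_u(\sigma)=f(\sigma)\prod_iu_i(\sigma_i)/\|f\|$ with $u\in M(f)$. The marginals of $\nu_u$ are $u_i^2$.
\item[(iii)] We have $\|f\otimes f\|=\|f\|^2$ and $M(f\otimes f)=\{(u_i\otimes u_i')_i:u,u'\in M(f)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the case of equality in the Cauchy--Schwarz inequality.

For (ii), consider $\mathsf H(\nu)+\Ex_\nu\log\big(f\prod_iu_i\big)$. For fixed $\nu$, its maximum over $u$ is $\Phi_f(\nu)$, attained only at $u_i=\sqrt{\nu_i}$. For fixed $u$, its maximum over $\nu$ is $\log f[u]$, attained only at $\nu\propto f\prod_iu_i$. Comparing the two orders of maximization gives (ii).

For (iii), let $(\sigma,\sigma')$ have law $\hat\nu$. Let $\nu$ be the law of $\sigma$, and $\nu^\sigma$ the law of $\sigma'$ given $\sigma$. The chain rule and the inequalities $\mathsf H(\sigma_i'\mid\sigma_i)\ge\mathsf H(\sigma'_i\mid\sigma)$ give
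\[
\Phi_{f\otimes f}(\hat\nu)\le\Phi_f(\nu)+\Ex\,\Phi_f(\nu^\sigma)\le2\log\|f\|.
\]
The products $\nu_u\otimes\nu_{u'}$ attain this bound. Conversely, suppose that equality holds. Then $\nu=\nu_u$ for some phase $u$, so $\nu$ has full support. Each $\nu^\sigma$ equals $\nu_{u'(\sigma)}$ for a phase $u'(\sigma)$. Equality of the conditional entropies shows that $u'_i(\sigma)$ depends only on $\sigma_i$. So changing $\sigma_j$ leaves $u_i'(\sigma)$ unchanged for all $i\ne j$, and then also for $i=j$ by (i). Hence $u'(\sigma)$ is constant and $\hat\nu$ is a product. Now apply (ii) to $f\otimes f$.
\end{proof}

Call a signature \emph{admissible} if it is obtained by attaching a member of $\cL$ to each dangling edge of the gadget $\Gamma$ of Theorem \ref{th:hard}. Admissible signatures are positive. They remain admissible when multiplied by a positive function of one argument. Since $\cL$ is open, they also remain admissible when a matrix close enough to the identity is applied to one argument. Their arity $d$ is at least three, because \eqref{eq:cav} always holds when $|D|\le2$.

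\begin{lemma}\label{le:two}
There are distinct positive unit vectors $p^+,p^-$ and a constant $C$ with the following property. For every $\eta>0$ there is an admissible $f$, with $\|f\|=1$ and values in $[1/C,C]$, such that for every $u\in M(f)$ the vector $u_1$ is within distance $\eta$ of $p^+$ or of $p^-$, and both cases occur.
\end{lemma}

\begin{proof}
\emph{Step 1: more than one phase.} By hypothesis there is an admissible $f$ such that the law $\nu\propto f$ violates \eqref{eq:cav}. Choose centered $g_i$ so that $g=\sum_ig_i(\sigma_i)$ satisfies $\Ex g^2>2\sum_i\Ex g_i^2$. Put $\bar g_i=\Ex[g\mid\sigma_i]$. Since $\Ex g^2=\sum_i\Ex g_i\bar g_i$, the Cauchy--Schwarz inequality gives
\[
\sum_i\Ex\bar g_i^2\ge\frac{(\Ex g^2)^2}{\sum_i\Ex g_i^2}>2\,\Ex g^2 .
\]
Consequently
\begin{equation}\label{eq:convex}
\frac{d^2}{dt^2}\Phi_f\big((1+tg)\nu\big)\Big|_{t=0}=-\Ex g^2+\frac12\sum_i\Ex\bar g_i^2>0 .
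\end{equation}

For a tuple $x$ of marginals, let $\Psi(x)$ be the maximum of $\Phi_f$ over the laws with these marginals. This is a bounded upper semicontinuous function on a product of simplices. Let $x^0$ be the tuple of marginals of $\nu$, which is an interior point. Since $\nu$ maximizes $\mathsf H(\cdot)+\Ex\log f$, we have $\Psi(x^0)=\Phi_f(\nu)$. So \eqref{eq:convex} shows that $\Psi(x^0)<\hat\Psi(x^0)$, where $\hat\Psi$ is the concave envelope of $\Psi$.

Take an affine function $\ell\ge\hat\Psi$ with equality at $x^0$. By Carath\'eodory's theorem and compactness, $x^0$ is a convex combination of points at which $\Psi=\ell$. It is not such a point itself, so there are at least two of them. Write $\ell(x)=\sum_i\la\theta_i,x_i\ra$, and replace $f$ by $f\prod_ie^{-\theta_i(\sigma_i)}$. This subtracts $\ell$ from $\Psi$. By Lemma \ref{le:norm}(ii), the new $f$ has at least two phases. After renumbering the arguments, the compact set $M_1=\{u_1:u\in M(f)\}$ has at least two points.

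\emph{Step 2: isolating two of them.} Choose $p^+,p^-\in M_1$ with $\la p^+,p^-\ra$ minimal. For $t\in[-1,1]$ let $S_t$ be the symmetric matrix with
\[
\la x,S_tx\ra=\big(\la p^+,x\ra-\la p^-,x\ra\big)^2+t\big(\la p^+,x\ra^2-\la p^-,x\ra^2\big).
\]
For $x\in M_1$ we have $0<\la p^+,p^-\ra\le\la p^\pm,x\ra\le1$, and the last inequality is strict unless $x=p^\pm$. So the set of maximizers of this form on $M_1$ is $\{p^+\}$ for $t>0$, $\{p^-\}$ for $t<0$, and $\{p^+,p^-\}$ for $t=0$.

Let $f_{\delta,t}$ be obtained by applying $I+\delta S_t$ to the first argument of $f$. It is admissible for small $\delta>0$, uniformly in $t$. We have $f_{\delta,t}[u]=f[u]+\delta\psi_t(u)$, where $\psi_t(u)$ is continuous in $(t,u)$. By \eqref{eq:bp}, $\psi_t(u)=\|f\|\la u_1,S_tu_1\ra$ for $u\in M(f)$.

Suppose that $\delta_k\downarrow0$, $t_k\to t$, and $u^k\in M(f_{\delta_k,t_k})$ converges to $u$. For every $u^*\in M(f)$,
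\[
f[u^k]+\delta_k\psi_{t_k}(u^k)\ge\|f\|+\delta_k\psi_{t_k}(u^*).
\]
Since $f[u^k]\le\|f\|$, it follows that $u\in M(f)$ and that $u$ maximizes $\psi_t$ on $M(f)$. So, for small $\delta$ and every $t$, each phase of $f_{\delta,t}$ has first component within $\eta$ of $p^+$ or $p^-$. Moreover it is within $\eta$ of $p^\pm$ when $t=\pm1$.

Fix such a $\delta$. Let $T_\pm$ be the set of $t$ for which some phase of $f_{\delta,t}$ satisfies $|u_1-p^\pm|\le\eta$. These two sets are closed and nonempty, and they cover $[-1,1]$. So they have a common point $t$. The signature $f_{\delta,t}/\|f_{\delta,t}\|$ has the required phases. Its values are bounded above and below independently of $\eta$, because $\delta$ can be taken small.
\end{proof}

\subsection{A random network with two phases}

Fix a small $\eta>0$ and take $f$ from Lemma \ref{le:two}. Choose phases $u^\pm$ with $|u_1^\pm-p^\pm|\le\eta$.

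Let $K$ have $N$ left and $N$ right vertices, all with signature $f$, and unit activities. The first argument of the $j$th left vertex is joined to the first argument of the $j$th right vertex. Call this edge $e_j$. For each $i=2,\dots,d$, the $i$th arguments on the two sides are joined by an independent uniformly random perfect matching.

A configuration $\sigma$ has a \emph{pattern} $\omega_j=(s,\tau,\tau')\in Q\times Q^{d-1}\times Q^{d-1}$ at each $j$. Here $s$ is the symbol on $e_j$, and $\tau,\tau'$ are the other symbols at its left and right ends. The \emph{type} $\pi(\sigma)$ is the empirical law of $\omega_1,\dots,\omega_N$. Likewise $\pi(\sigma,\sigma')$ is the empirical law of the pairs $(\omega_j,\omega_j')$. For $u\in M(f)$ define the law
\[
\pi_u(s,\tau,\tau')=f(s,\tau)f(s,\tau')\prod_{i\ge2}u_i(\tau_i)u_i(\tau_i')=\frac{\nu_u(s,\tau)\,\nu_u(s,\tau')}{u_1(s)^2}.
\]

\begin{lemma}\label{le:random}
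There are $c_1>0$ and a choice of $K$ for each large $N$ such that, for independent samples $\sigma,\sigma'$ from $P_K$,
\begin{align}
\Prob\big(\|\pi(\sigma)-\pi_{u^\pm}\|_1\le\eta\big)&\ge e^{-o(N)}\quad\text{for both signs},\label{eq:K1}\\
\Prob\big(\|\pi(\sigma,\sigma')-\pi_u\otimes\pi_{u'}\|_1>\eta\text{ for all }u,u'\in M(f)\big)&\le e^{-c_1N}.\label{eq:K2}
\end{align}
\end{lemma}

\begin{proof}
A type $\pi$ can occur only if $\tau_i$ and $\tau_i'$ have the same law $\pi_i$ for each $i\ge2$. In that case there are $\binom N{N\pi}$ ways to place the patterns, and the $i$th matching respects them with probability $\binom N{N\pi_i}^{-1}$. So the expected total weight of the configurations of type $\pi$ is $\exp(N\Theta(\pi)+O(\log N))$, where
\[
\Theta(\pi)=\mathsf H(\pi)+\Ex_\pi\log\big(f(s,\tau)f(s,\tau')\big)-\sum_{i\ge2}\mathsf H(\pi_i)
=\Phi_f(\pi_L)+\Phi_f(\pi_R)-\mathsf I(\tau;\tau'\mid s).
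\]
Here $\pi_L,\pi_R$ are the laws of $(s,\tau)$ and $(s,\tau')$, and $\mathsf I$ is conditional mutual information. The laws $\pi_L,\pi_R$ have the same marginals. By Lemma \ref{le:norm}(ii), we have $\Theta\le0$, with equality exactly at the laws $\pi_u$.

Pairs of configurations are configurations for $f\otimes f$. By Lemma \ref{le:norm}(iii), their exponent is also at most $0$, with equality exactly at the laws $\pi_u\otimes\pi_{u'}$. There are polynomially many types, so $\Ex Z_K^2\le e^{o(N)}$. By compactness, the pairs described in \eqref{eq:K2} have expected total weight at most $e^{-3c_1N}$, for some $c_1>0$ and all large $N$. By Markov's inequality, with probability tending to one, this weight is at most $e^{-2c_1N}$ and $Z_K\le e^{o(N)}$.

For the lower bounds put
\[
Z_\pm=\sum_\sigma w(\sigma)\exp\big(-N\|\pi(\sigma)-\pi_{u^\pm}\|_1\big)\le Z_K .
\]
The law $\pi_{u^\pm}$ is symmetric in $\tau$ and $\tau'$. It can be approximated within $O(1/N)$ by symmetric types with denominator $N$, so $\Ex Z_\pm\ge e^{-o(N)}$. By the Paley--Zygmund inequality, $Z_\pm\ge e^{-o(N)}$ with probability at least $e^{-o(N)}$.

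Label each edge by its left endpoint and its argument. A transposition in one of the matchings then changes at most two patterns of each configuration. Since $f$ is positive, it changes $\log Z_\pm$ by $O(1)$. Azuma's inequality gives
\[
\Prob\big(|\log Z_\pm-\Ex\log Z_\pm|\ge x\big)\le2e^{-\Omega(x^2/N)}.
\]
Together with the previous paragraph, this forces $\Ex\log Z_\pm\ge-o(N)$. So $Z_\pm\ge e^{-o(N)}$ with probability tending to one.

Choose $K$ with all these properties. Then $|\log Z_K|=o(N)$, which gives \eqref{eq:K2}. The configurations outside the event in \eqref{eq:K1} contribute at most $e^{-\eta N}Z_K$ to $Z_\pm$, which gives \eqref{eq:K1}.
\end{proof}

\subsection{Proof of Lemma \ref{le:gadget} and of slow mixing}

Using coordinatewise operations, define
\[
k=\frac{p^++p^-}{1+\la p^+,p^-\ra},\qquad r^\pm=k\,p^\pm,\qquad z=\frac{p^+-p^-}{p^++p^-},\qquad b=\frac{1-\la p^+,p^-\ra}{1+\la p^+,p^-\ra}.
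\]
Then $\la k,p^\pm\ra=1$. So $r^+$ and $r^-$ are positive probability vectors, and $z$ has mean $\pm b$ under $r^\pm$. None of these objects depends on $\eta$. Below, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$, $d$, $p^\pm$ and the constant $C$ of Lemma \ref{le:two}.

Take $K$ from Lemma \ref{le:random}. For $T\subseteq\{1,\dots,N\}$, cut each edge $e_j$ with $j\in T$. Close its right half with a vertex of signature $k$, and let its left half dangle with activity $k$. For a pattern $\omega=(s,\tau,\tau')$ and $t\in Q$ put
\[
R_\omega(t)=\frac{k(t)f(t,\tau)\sum_{t'}k(t')f(t',\tau')}{\sum_{s'}f(s',\tau)f(s',\tau')} .
\]
These numbers are bounded above and below by positive constants. The edges $e_j$ have disjoint endpoints. So the signature of the cut gadget is exactly
\[
Z_K\;\Ex_{P_K}\prod_{j\in T}R_{\omega_j}(t_j).
\]

By \eqref{eq:bp}, the mean of $R_\omega(t)$ under $\pi_u$ is $k(t)u_1(t)\la k,u_1\ra$. This equals $r^\pm(t)+O(\eta)$ when $|u_1-p^\pm|\le\eta$. Let $\bar R(\sigma)=\frac1N\sum_jR_{\omega_j}\in\R^Q$. Let $\mathcal A_+$ be the set of configurations for which $\bar R(\sigma)$ is closer to $r^+$ than to $r^-$, and let $\mathcal A_-$ be its complement. For small $\eta$ we then have
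\begin{equation}\label{eq:phase}
\|\pi(\sigma)-\pi_u\|_1\le\eta,\quad|u_1-p^\pm|\le\eta
\quad\Longrightarrow\quad\bar R(\sigma)=r^\pm+O(\eta),\quad\sigma\in\mathcal A_\pm .
\end{equation}
Define
\[
\rho_\pm(t)=\Ex_{P_K}\Big[\one_{\mathcal A_\pm}\prod_{j\in T}R_{\omega_j}(t_j)\Big].
\]
After one activity is divided by $Z_K$, the gadget has signature $\rho_++\rho_-$. Replacing each copy of $f$ by the gadget that realizes it gives a gadget of our class.

It remains to choose $T$. Fix a small $\alpha\in(0,\eta]$, put $m=\lfloor\alpha N\rfloor$, and let $T$ be a uniformly random set of size $3m$. We use the following fact. If $x_1,\dots,x_N$ are bounded above and below by positive constants and have average $1+O(\eta)$, then
\begin{equation}\label{eq:sample}
\Big|\log\Ex_T\prod_{j\in T}x_j\Big|=O(\eta m).
\end{equation}
Indeed, if the elements of $T$ are drawn one at a time, the conditional mean of each new factor is $1+O(\eta+\alpha)$.

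Let $X_\pm$ and $Y_\pm$ be the first and second sums in \eqref{eq:gadget}. With independent samples $\sigma,\sigma'$ from $P_K$,
\[
Y_\pm=\Ex\Big[\one_{\{\sigma,\sigma'\in\mathcal A_\pm\}}\prod_{j\in T}x_j\Big],\qquad
x_j=\sum_{t\in Q}\frac{R_{\omega_j}(t)R_{\omega_j'}(t)}{r^\pm(t)} .
\]
The pairs described in \eqref{eq:K2} contribute at most $e^{-c_1N+O(m)}$. We take $\alpha$ so small that this is at most $1$. Any other pair has type within $\eta$ of some $\pi_u\otimes\pi_{u'}$. If both its members lie in $\mathcal A_\pm$, then Lemma \ref{le:two} and \eqref{eq:phase} show that $u_1$ and $u_1'$ are within $\eta$ of $p^\pm$. The average of the $x_j$ is then $\sum_tr^\pm(t)+O(\eta)=1+O(\eta)$. By \eqref{eq:sample},
\begin{equation}\label{eq:second}
\Ex_TY_\pm\le e^{O(\eta m)} .
\end{equation}
By Markov's inequality, $Y_\pm\le e^{O(\eta m)}$ with probability tending to one as $N\to\infty$.

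Next apply \eqref{eq:sample} to $x_j=\sum_tR_{\omega_j}(t)$, for the configurations in the event \eqref{eq:K1}. For large $N$ this gives
\[
\Ex_TX_\pm\ge e^{-o(N)-O(\eta m)}\ge e^{-O(\eta m)}.
\]
Also $X_\pm^2\le Y_\pm$ by the Cauchy--Schwarz inequality. So \eqref{eq:second} and the Paley--Zygmund inequality show that $X_\pm\ge e^{-O(\eta m)}$ with probability at least $e^{-O(\eta m)}$.

Exchanging one element of $T$ changes $\log X_\pm$ by $O(1)$. By Azuma's inequality, $\log X_\pm$ deviates from its mean by $x$ with probability at most $2e^{-\Omega(x^2/m)}$. Its mean is therefore at least $-O(\sqrt\eta\,m)$. Hence $X_\pm\ge e^{-O(\sqrt\eta\,m)}$ with probability tending to one.

Given $\zeta$, choose $\eta$ small, then $\alpha$ small, and then $N$ large. Some $T$ satisfies \eqref{eq:gadget} for both signs. This proves Lemma \ref{le:gadget}. \qed

\begin{proof}[Proof of Theorem \ref{th:hard}: slow mixing]
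Fix a small $\eta$ and use the uncut network $K$. By \eqref{eq:K1} and \eqref{eq:phase}, both $\mathcal A_+$ and $\mathcal A_-$ have probability at least $e^{-o(N)}$. Suppose that changing one edge moves $\sigma$ from one of these sets to the other. Then $\bar R(\sigma)$ is within $O(1/N)$ of the hyperplane bisecting $r^+$ and $r^-$. By \eqref{eq:phase}, $\pi(\sigma)$ is at distance more than $\eta$ from every $\pi_u$. By \eqref{eq:K2}, such configurations have total probability at most $e^{-c_1N}$.

Replace each copy of $f$ by the gadget that realizes it. The number of vertices is a fixed multiple of $N$, and the network is $\Lambda$-bounded for a fixed $\Lambda$. The edges of $K$ still have law $P_K$, and a step of the Glauber dynamics changes at most one of them. So the conductance is at most $e^{-c_1N+o(N)}$, and the mixing time is at least $e^{c_1N-o(N)}$ \cite{LP}.
\end{proof}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:bool}}

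\begin{proof}[Proof of Theorem \ref{th:main}]
If every gadget satisfies \eqref{eq:cav}, then $\chi(\Gamma)\le1/2$ for all $\Gamma$, and Lemma \ref{le:easy} applies.

Suppose instead that $\Gamma$ violates \eqref{eq:cav}. Let $\cL$ be the set of all positive matrices. Attach to each dangling edge a positive matrix close to the identity. The violation persists by continuity, so the class is hard by Theorem \ref{th:hard}. It is then not tractable, so Lemma \ref{le:easy} shows that the susceptibility is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bool}]
By Lemma \ref{le:easy}, we may assume that the susceptibility is unbounded. We first build weak links from $\cF$.

Some $f\in\cF$ gives a $2\times2$ matrix with negative determinant when all but two of its arguments are fixed. Close those arguments with vertices of degree one that strongly favour the fixed values. This gives a gadget whose signature $B$ has $\det B<0$. Thus $B_{01},B_{10}>0$, and $B_{00}>0$ by heredity.

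For $x>0$ let $D_x=\operatorname{diag}(1,x)$, which is an activity. The matrix $BD_xB^{\mathsf T}$ is positive and has positive determinant. The matrix $BD_x(BB^{\mathsf T})$ is positive and has negative determinant. Both are signatures of gadgets, and both tend to positive matrices of rank one as $x\to0$. So their cross ratios fill intervals $(1,1+\delta)$ and $(1-\delta,1)$ for some $\delta>0$. Two vertices of degree one give the cross ratio $1$. A positive $2\times2$ matrix is determined by its cross ratio up to activities. We may therefore take for $\cL$ all positive matrices with cross ratio in $(1-\delta,1+\delta)$.

For a small fixed $\gamma>0$, the set $\cL$ contains the stochastic matrix
\[
\frac12\begin{pmatrix}1+\gamma&1-\gamma\\1-\gamma&1+\gamma\end{pmatrix}.
\]
Attach it to every dangling edge of a gadget $\Gamma$ with $\chi(\Gamma)>1/(2\gamma^2)$. The law of the old dangling edges is unchanged. The new indicators satisfy $\Ex[\xi_i'\mid\xi]=(1-\gamma)/2+\gamma\xi_i$. So the new gadget has susceptibility at least $\gamma^2\chi(\Gamma)>1/2$, and it violates \eqref{eq:cav}. Theorem \ref{th:hard} completes the proof.
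\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

For finite sets of hereditary constraints with links and bounded weights, one inequality about cavities separates polynomial mixing from NP-hardness. Matchings satisfy it because an alternating path has two ends. In these classes a variance ratio above two can always be amplified into coexistence of phases.

Several questions are left open. A violation of \eqref{eq:cav} has a finite witness, but we give no procedure for verifying the inequality for all gadgets. It would be useful to find large families for which it is enough to check single vertices. The exponent in Theorem \ref{th:gap} depends on the degree and on $\Lambda$, so our algorithm does not reach zero temperature or constraints that are not hereditary, such as perfect matchings. Finally, consider attractive Boolean families without links. Lemma \ref{le:easy} still covers those of bounded susceptibility. We expect the others to be \#BIS-hard, but have not proved it.

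\end{document}
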